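# Saddlepoint series and Gibbs sampling for conditional inference in logistic regression with $n^{1-\varepsilon}$ random discrete covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats conditional inference in logistic regression with $n$ binary responses and $d\le n^{1-\varepsilon}$ coefficients. The covariate vectors are independent and identically distributed, have bounded integer entries, and satisfy sub-Gaussian and nondegeneracy conditions. The linear predictor has bounded mean square, and the responses follow the model. With high probability, the saddlepoint series for the logarithm of the number of response vectors sharing the observed sufficient statistics is valid to every order. The Gibbs sampler on the sufficient statistics, started at the data, comes within any fixed inverse power of $n$ of the exact conditional distribution, in expected total variation, after polynomially many sweeps. The same accuracy is attained when its steps are calculated from sufficiently many terms of the series, and also by a noniterative sampler.

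*Key words and phrases.* Exact conditional inference, local limit theorem, Markov chain Monte Carlo, saddlepoint approximation.

## 1. Introduction

This paper shows that exact conditional distributions in logistic regression can be approximated to any polynomial accuracy, at polynomial cost, for random designs with nearly as many covariates as observations. Given covariates $z_1,\dots,z_n\in\mathbb Z^d$, the responses $Y_j\in\{0,1\}$ are independent, with mass functions

$$\exp(\eta_jy-b(\eta_j)),\qquad b(\eta)=\log(1+e^\eta),\qquad \eta_j=z_j^\top\beta. \tag{1}$$

The sufficient statistic $T=\sum_jY_jz_j$ has mass function

$$p(t)=c(t)\exp(\beta^\top t-K(\beta)),\qquad K(\beta)=\sum_jb(z_j^\top\beta), \tag{2}$$

where $c(t)$ counts the response vectors that yield $t$. A hypothesis fixing $\beta_1,\dots,\beta_a$, with $a<d$, is tested using the distribution $\pi$ of $T$ given $T_{>a}=(T_{a+1},\dots,T_d)$. This distribution is free of the other coefficients, but it involves $c$.

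Recursive enumeration [Hirji, Mehta and Patel (1987)] is limited to small problems. Forster, McDonald and Smith (1996) and Diaconis and Sturmfels (1998) run Markov chains on the responses. Kolassa and Tanner (1994) run a Gibbs sampler on $T$ itself, with steps drawn from the approximation of Skovgaard (1987). Kolassa (1999), the starting point for the present work, studies the irreducibility, convergence and accuracy of that chain, treating the evaluation of $c$ as impractical. His error bound is $O(1/n)$, for a fixed design replicated many times. His irreducibility criterion links the rows of the design by changes of single entries, which random rows do not permit once $d$ is large compared with $\log n$.

Later work lets the dimension grow. For saddlepoint approximations to densities, Tang and Reid (2021) obtain errors of order $d^4/n$, or $d^3/n$ under further assumptions, and Katsevich (2025) obtains $d^2/n$. For lattice sums, the Fourier arguments of Barvinok and Hartigan (2010), Hoberg and Rothvoss (2019) and Franks and Saks (2020) need $n$ to exceed $d^2$ when the design is dense. Shun and McCullagh (1995) propose expanding the logarithm of a high-dimensional integral, and Katsevich and Katsevich (2026) justify this for positive Laplace integrals in nearly linear dimension. The inversion integral for $c(t)$ oscillates, and is not covered by their theorem.

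Three results are proved here, for $d\le n^{1-\varepsilon}$, for the random designs described in (3)–(5), and for responses drawn from (1). Neither replication nor sparsity of $\beta$ is needed. First, the terms $S_l$ of the saddlepoint series satisfy, for each fixed $\kappa\ge1$ and with high probability,

$$\log c(T)=S_0(T)+\dots+S_\kappa(T)+O\big(n^{1+o(1)}(d/n)^{\kappa+1}\big)$$

(Theorem 3.7). Second, for every fixed $A$, the exact Gibbs sampler started at $T$ is within $n^4N^{-1/2}+n^{-A}$ of $\pi$ after $N$ sweeps, in expected total variation (Theorem 4.4). Third, a chain and a noniterative sampler calculated from the series reach accuracy $n^{-A}$ with polynomially many logistic fits and arithmetic operations (Theorem 4.6). The degree of the polynomial depends on $A$ and $\varepsilon$, and no claim of practical efficiency is made.

The proof never estimates the oscillatory integral. An entropy bound shows that $p$ is smooth. Smoothness implies that a polynomial in $T$ which is nearly unbiased for $\exp(v^\top w)$, under the parameter $\beta+w$, is close to the ratio $p(T-v)/p(T)$. The series supplies such a polynomial, and the ratios determine $p$.

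Several devices have precedents. Entropy increments are used as in Benjamini, Duminil-Copin, Kozma and Yadin (2015), and differences are spread over independent blocks as in Röllin and Ross (2015). Waterman and Lindsay (1996) approximate conditional scores by polynomials, and Liebenau and Wormald (2024) enumerate graphs through ratios of neighboring counts.

Section 2 gives background, Section 3 evaluates $p$, and Section 4 defines and analyzes the chain.

## 2. Markov chain and saddlepoint background

This section states the conditions on the design and describes the Gibbs sampler and the saddlepoint series.

### 2.1. Conditions and terminology

Fix $\varepsilon\in(0,1)$ and $C_0$. The following conditions are assumed throughout. The dimension, the covariate distribution and $\beta$ may vary with $n$.

(3) The dimension satisfies $2\le d\le n^{1-\varepsilon}$. The rows $z_j$ are independent copies of $z=(x,1)$, where $x\in\mathbb Z^{d-1}$ has entries bounded by $C_0$.

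(4) $\mathrm E\exp(v^\top(x-\mathrm Ex))\le\exp(C_0|v|^2)$ for all $v$, and $\mathrm E(z^\top\beta)^2\le C_0$.

(5) Given some random element $\omega$, the entries of $x$ are independent, and each takes each of the values 0 and 1 with probability at least $1/C_0$.

Independent binary covariates with probabilities bounded away from 0 and 1 qualify. So does a sub-Gaussian vector of dependent binary covariates recorded with independent misclassification at a fixed rate.

Write $\mathrm E_\beta$ for expectation given the design, and $e_i$ for the coordinate vectors. Put

$$h=d/n,\qquad \rho=n^{\varepsilon/10},\qquad \delta=n^{-\varepsilon/5},\qquad \mu=K'(\beta),\qquad \Sigma=K''(\beta),\qquad \xi=T-\mu.$$

Constants depend only on $\varepsilon$, $C_0$ and the fixed orders and exponents in use, and $n$ is large in terms of these.

**DEFINITION 2.1.** An event has *overwhelming probability* if it fails with probability $O(n^{-A})$ for every $A$. Write $X\prec\alpha$ if, for every $\zeta>0$, $|X|\le n^\zeta\alpha$ with overwhelming probability.

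All such bounds below are uniform in nonrandom indices, so polynomially many may be used at once.

Let $\gamma=b''(z^\top\beta)$, $\Gamma=\mathrm E\gamma zz^\top$ and $|v|_\Gamma=|\Gamma^{-1/2}v|$. By (4) and (5), the eigenvalues of $\operatorname{Cov}(x)$ are bounded above and below. Hence the sub-Gaussian norm of a linear form in $z$ is at most $C$ times its $L^2$ norm. All moments of $1/\gamma\le4\exp|z^\top\beta|$ are therefore bounded, and the Cauchy–Schwarz inequality gives $\Gamma\asymp\mathrm Ezz^\top$. Consequently

$$\|w^\top\Gamma^{-1/2}z\|_{L^q}\le C_q|w|,\qquad |z|_\Gamma\le C\sqrt d,\qquad |e_i|_\Gamma\asymp1\quad(i<d), \tag{6}$$

and the eigenvalues of $\Gamma$ lie between $1/(Cd)$ and $Cd$.

Index sets $I,J$ will be nonrandom and contain at least a fixed fraction of the rows. For $\Sigma_J=\sum_{j\in J}\gamma_jz_jz_j^\top$, the sub-Gaussian covariance bound [Vershynin (2012), Theorem 5.39] gives

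$$\big\||J|^{-1}\Gamma^{-1/2}\Sigma_J\Gamma^{-1/2}-\mathrm{Id}\big\|_{\rm op}\prec\sqrt h. \tag{7}$$

*Model $u$* retains coordinates $u,\dots,d$ of $T$ and treats $\sum_{i<u}z_{ji}\beta_i$ as an offset. Its objects carry the superscript $[u]$. The lemmas of Sections 2 and 3 hold in every model $u$, with the same proofs and the same $h$. In model $d$, the only coordinate vector is the row itself, and its $\Gamma$-norm is of order one. Set $p^{[d+1]}=1$.

### 2.2. Gibbs sampling

Let $P_i$ be the kernel that redraws $T_i$ from its distribution given the other coordinates. Thus $P_iF$ is a conditional expectation of the function $F$, and is constant on lines parallel to $e_i$. Define it as zero on lines of probability zero. A *sweep* of the exact chain is $P=P_1\cdots P_a$. Each of these kernels preserves $p$ and $\pi$.

### 2.3. The saddlepoint series

Let $\hat\beta=\hat\beta(t)$ solve $K'(\hat\beta)=t$, and let $H_{jk}=z_j^\top K''(\hat\beta)^{-1}z_k$. The terms of the series [Daniels (1954), McCullagh (1987)] are

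$$S_0(t)=K(\hat\beta)-\hat\beta^\top t,\qquad S_1(t)=-\tfrac12\log\det(2\pi K''(\hat\beta)), \tag{8}$$

$$S_l(t)=\sum_{G=(V,E)}\frac{(-1)^{|E|}}{|\operatorname{Aut}G|}\sum_{j\in\{1,\dots,n\}^V}\ \prod_{v\in V}b^{(\deg v)}(z_{j_v}^\top\hat\beta)\prod_{uv\in E}H_{j_uj_v}\qquad(l\ge2). \tag{9}$$

Here $G$ runs over connected multigraphs, loops allowed, with all degrees at least three and *cycle rank* $|E|-|V|+1=l$. Automorphisms act on half-edges. Since $|V|\le2l-2$, the sum has $O(n^{2l-2})$ terms. It does not involve $\beta$.

**DEFINITION 2.2.** A *diagram* is a connected multigraph of bounded size whose edges carry $\Sigma^{-1}$. Some vertices of degree one are *leaves* and carry vectors. Every other vertex is *interior*. An interior vertex of degree $k\ge1$ carries $\sum_jf_jz_j^{\otimes k}$, where $f_j$ is a nonrandom function of row $j$ with bounded moments of every order. The *value* of the diagram is the contraction of these tensors. In model $u$, the weight $f_j$ may depend on the complete row.

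**LEMMA 2.3.** *Let a diagram have cycle rank $l$, and let its leaves consist of $r$ copies of $\xi$ and $i$ copies of $v$.*

(a) *If $v$ is nonrandom and $|v|_\Gamma\le C$, the value is $\prec n^{1-i}h^{l+r/2}$.*

(b) *If $i\ge1$, and $v$ is independent of the data and satisfies the first bound of (6) in place of $z$, the value is $\prec h^{l+r/2+i-1}$.*

PROOF. The argument is the moment method familiar from random matrix theory. Change coordinates so that $\Gamma=\mathrm{Id}$. By (7), replacing each $\Sigma^{-1}$ by $n^{-1}\sum_{k<R}(\mathrm{Id}-\Sigma/n)^k$ costs $\prec n^Ch^{R/2}$, with $C$ free of $R$. A factor $\Sigma$ is an interior vertex of degree two, and inserting it changes none of $l,r,i$. We may therefore let the edges carry $\mathrm{Id}/n$. The value is then a sum over row indices assigned to the interior vertices and the $\xi$-leaves. A $\xi$-leaf has weight $Y_j-b'(\eta_j)$.

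Suppose the vertices of a connected graph of cycle rank $l'$ carry independent pairs $(f,z)$, with $f$ having bounded moments and $z$ obeying the first bound of (6). Then the expected product of the weights and of the inner products along the edges is $O(d^{l'})$. To see this, expand in coordinates the $l'$ inner products outside a spanning tree, and absorb the coordinates into the weights. In each of the resulting terms, integrate out an end vertex of the tree. This multiplies its neighbor's weight by a linear form with coefficient vector $\mathrm Efz$, which has bounded length. The new weight has bounded moments, so the step can be repeated.

For (a), the diagram $v^\top\Sigma^{-1}v$ is immediate. Otherwise absorb each $v$-leaf into its neighbor's weight, extracting $n^{-i}$. The $2q$th power of what remains is a sum over a graph with $E$ edges and $V$ vertices, where $E-V=2q(l-1)$. Group its terms by the pattern of equal indices, and merge vertices accordingly. A pattern with $V'$ vertices has at most $2q$ components, and contributes $O(n^{V'-E}d^{E-V'+2q})$ to the expectation. It contributes zero unless every $\xi$-leaf is merged with another vertex, in which case $V'\le V-qr$. The moment is thus $O((nh^{l+r/2})^{2q})$. Apply Markov's inequality.

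For (b), merge the $v$-leaves of all $2q$ copies into one vertex, which has no index. Each contributing pattern is connected, has cycle rank $l'\ge2q(l+i-1)+qr$, and contributes $O(n^{-l'}d^{l'})$. □

Put $\bar S_0(t)=S_0(t)+\beta^\top t-K(\beta)$, and $\bar S_l=S_l$ for $l\ge1$. Let $S_{l,r}(y)$ be the term of degree $r$ in the Taylor series of $\bar S_l(\mu+y)$. Then $S_{0,0}=S_{0,1}=0$, $S_{0,2}(y)=-\frac12y^\top\Sigma^{-1}y$ and $S_{1,0}=-\frac12\log\det(2\pi\Sigma)$.

Differentiation in the direction $y$ changes $\hat\beta$ at the rate $K''(\hat\beta)^{-1}y$. It therefore attaches a leaf either to an interior vertex or to a new vertex on an edge. Applied to $S_1$, it gives a loop with one leaf. Hence every $S_{l,r}$ other than $S_{1,0}$ is a fixed linear combination of diagrams of cycle rank $l$ with $r$ leaves $y$. Their interior vertices of degree $k$ carry $K^{(k)}=K^{(k)}(\beta)$.

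Define a formal series in $s$ by

$$\Psi(s,y)=\sum_{l,r}s^{2l-2+r}S_{l,r}(y)=\sum_{m\ge0}s^m\Psi_m(y).$$

The classical formal agreement of the saddlepoint and Edgeworth series is

$$e^{\Psi(s,y)}=(2\pi)^{-d}\int\exp\Big\{\sum_{k\ge2}\frac{s^{k-2}}{k!}K^{(k)}[(\mathrm i\theta)^k]-\mathrm i\theta^\top y\Big\}\,d\theta.$$

Here both sides are expanded in $s$, and each integral is of a polynomial against a Gaussian function. To verify the identity, translate $\theta$ so that $\beta+\mathrm is\theta$ becomes $\hat\beta(\mu+sy)+\mathrm is\theta$. Termwise Gaussian integration is invariant under this translation, and Wick's formula then gives (8) and (9). With $\Psi^{[d+1]}=0$, it follows, again termwise, that

$$\int e^{w^\top y+\Psi(s,y)}dy=\exp\sum_{k\ge2}\frac{s^{k-2}}{k!}K^{(k)}[w^k],\qquad \int e^{\Psi(s,y)}dy_1=e^{\Psi^{[2]}(s,y_{>1})}. \tag{10}$$

**LEMMA 2.4.** *Let $t=T+ke_1$, where $|k|\le2\sqrt n\log n$. With overwhelming probability $\hat\beta(t)$ exists. Moreover $\max_j|z_j^\top(\hat\beta-\beta)|\prec\sqrt h$, and for fixed $l\ge0$ and $R\ge1$,*

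$$\bar S_l(t)-\sum_{r<R}S_{l,r}(t-\mu)\prec nh^{l+R/2}.$$

PROOF. Since $|k|/n\prec\sqrt h$, leaves $t-\mu$ obey the same bound in Lemma 2.3(a) as leaves $\xi$. Let $B(s)=\beta+\sum_{1\le r<R}s^r\beta^{r}$ be the Taylor polynomial of $\hat\beta(\mu+s(t-\mu))$, with vector coefficients $\beta^r$. The sum $\sum_j(z_j^\top\beta^r)^{2q}$ is a combination of trees with $2qr$ leaves, and so is $\prec nh^{qr}$. As $q$ is arbitrary, $\max_j|z_j^\top\beta^r|\prec h^{r/2}$.

With overwhelming probability, then, $\max_j|z_j^\top(B(s)-\beta)|=o(1)$ on the complex disk $|s|\le\rho$. There $b''(z_j^\top B(s))/\gamma_j=1+o(1)$, so $\Sigma^{-1/2}K''(B(s))\Sigma^{-1/2}=\mathrm{Id}+o(1)$. The function $K'(B(s))-\mu-s(t-\mu)$ is bounded by $n^C$ on the disk and vanishes to order $R$ at zero. At $s=1$ it is therefore at most $n^C\rho^{-R}$. Here and below, the exponent $C$ is free of $R$. Since $K''\ge\Sigma/2$ within distance $1/n$ of $B(1)$, for large $R$ the root $\hat\beta(t)$ exists and lies within $n^C\rho^{-R}$ of $B(1)$.

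Regard $\bar S_l$ as a function of $\hat\beta$. It is analytic at all these points, and it and its gradient are bounded there by $n^C$. Its composition with $B(s)$ has Taylor coefficients $S_{l,r}(t-\mu)$ for $r<R$. Cauchy's estimate bounds the difference in the lemma by $n^C\rho^{-R}$. Apply this with a much larger $R$, and bound the extra terms by Lemma 2.3(a). □

## 3. The distribution of the sufficient statistics

Smoothness of $p$ is established first. It is then used to evaluate ratios of probabilities, and finally the probabilities themselves.

### 3.1. Smoothness

Finitely supported signed measures on $\mathbb Z^d$ are multiplied by convolution, and $\|\cdot\|$ is their $\ell^1$ norm. The pointwise product of a function and a measure is written $F\cdot\sigma$. Let $\tau_v$ be the unit mass at $v$, and let $\Delta_v=\tau_v-1$. Let $p_I$ be the distribution of $T_I=\sum_{j\in I}Y_jz_j$ given the design.

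**DEFINITION 3.1.** A random measure $\sigma$ has *size* $\alpha$, written $\sigma\sqsubset\alpha$, if $\|\sigma p_I\|\prec\alpha$ for every index set $I$, however small the fixed fraction of rows it contains.

Sizes add. They also multiply, because $I$ can be split in two. No independence between $\sigma$ and the design is required.

Let $m=\lceil n^{1-\varepsilon/2}\rceil$ and $\phi(v)=\mathrm E\|\Delta_vp_{\{1,\dots,m\}}\|$. The nonrandom function $\phi$ is symmetric and subadditive.

**LEMMA 3.2.** *We have $\mathrm E\phi(z)\le\delta$, and $\phi(e_i)\le C\delta$ for $i<d$. For nonrandom $v$, $\Delta_v\sqsubset\phi(v)$.*

PROOF. Given the design, the sum formed from the first $m+1$ rows has entropy at most $Cd\log n$. The responses are independent, so their mutual informations with this sum total at most $Cd\log n$. Exchangeability of the rows and Pinsker's inequality give

$$\mathrm E\,\gamma_{m+1}^2\|\Delta_{z_{m+1}}p_{\{1,\dots,m\}}\|^2\le C(d/m)\log n.$$

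As $\mathrm E\gamma^{-2}\le C$, it follows that $\mathrm E\phi(z)\le Cn^{-\varepsilon/4}\sqrt{\log n}\le\delta$.

By (5), setting entry $i$ of $z$ to 0, or to 1, gives a distribution at most $C_0$ times that of $z$. Subadditivity bounds $\phi(e_i)$. Finally, $I$ contains arbitrarily many disjoint blocks of $m$ rows. The norm $\|\Delta_vp_I\|$ is at most the minimum of the corresponding norms for the blocks, which are independent with mean $\phi(v)$. Apply Markov's inequality to each. □

Fix an integer $L\ge10/\varepsilon$. Let $\exp_L$ and $\log_L$ be the Taylor polynomials of degree $L-1$ of the exponential at 0 and the logarithm at 1. A fixed polynomial in measures of size $\delta$, having no term of degree below $L$, has size $\delta^L$. For such measures the usual identities for exponentials and logarithms therefore hold for $\exp_L$ and $\log_L$, up to size $\delta^L$.

Let $z_0=(x_0,1)$ be independent of the data and distributed as $z$ given $\phi(z)\le2\delta$, an event of probability at least $1/2$. Call a vector *short* if it is a sum of boundedly many terms from $z_0,e_1,\dots,e_{d-1}$. Define

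$$D_i=\log_L\tau_{e_i}\quad(i<d),\qquad D_d=\log_L\tau_{z_0}-\sum_{i<d}x_{0i}D_i,\qquad D_v=\sum_iv_iD_i.$$

These measures will serve as derivatives.

**LEMMA 3.3.** *If $v$ is short or is a row $z_j$, then $D_v\sqsubset\delta$ and $\tau_v-\exp_LD_v\sqsubset d\delta^L$. Furthermore,*

$$\sum_t\max_{j\notin I}|D_{z_j}p_I(t)|\prec\delta. \tag{11}$$

PROOF. Independently of the data, draw $x$ and $x'$ independently given a common $\omega$. Let $v=(x-x',0)$, and let $v_{\le i}$ retain its first $i$ coordinates. With probability $1-o(1)$, $\mathrm E(\phi(z)\mid\omega)\le\delta\log n$. Each $v-v_{\le i}$ is a difference of two vectors having the conditional distribution of $z$. For such $\omega$, therefore,

$$\mathrm P(\phi(v-v_{\le i})>\delta\log^2n\mid\omega)\le2/\log n\qquad(0\le i<d).$$

Stop at the first $i$ with $\phi(v_{\le i})>2\delta\log^2n$. Independence of the remaining coordinates shows, as in Ottaviani's inequality, that this stop occurs with probability $o(1)$.

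Call $v$ good if no stop occurs. For fixed good $v$, there is a path of $O(d)$ unit steps from 0 to $v$ on which $\phi\le C\delta\log^2n$. Additivity of $\log_L$ along this path gives $D_v-\log_L\tau_v\sqsubset d\delta^L$. Hence $D_v\sqsubset\delta$, uniformly over good $v$.

Put $\varrho(t)=(D_ip_I(t))_{i<d}$. By (4) and (5), the second and fourth moments of $(x-x')^\top\varrho$ are of orders $|\varrho|^2$ and $|\varrho|^4$. Its mean absolute value is thus of order $|\varrho|$, even after removal of an event of probability $o(1)$. Averaging over $v$ gives

$$\sum_t|\varrho(t)|\le C\,\mathrm E_v\big[\|D_vp_I\|;\ v\text{ good}\big]\prec\delta.$$

The last step follows by taking high moments and using Jensen's inequality, since $\|D_v\|\le Cd$.

Now condition on the rows in $I$. By (4), the maximum over $i$ and $j\notin I$ of $|(x_j-x_0)_{\le i}^\top\varrho(t)|$ has $L^q$ norm at most $C_q(nd)^{1/q}|\varrho(t)|$. By Minkowski's inequality, the sum of these maxima over $t$ is $\prec\delta$. Since $D_{z_0}=\log_L\tau_{z_0}\sqsubset\delta$, this proves (11).

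After removal of $j$ from $I$, the same bound shows that $D_v\sqsubset\delta$ at every point $v$ of the coordinatewise path from $z_0$ to $z_j$. At each unit step, $\tau_{e_i}\exp_LD_v-\exp_LD_{v+e_i}\sqsubset\delta^L$. Also $\tau_{z_0}-\exp_LD_{z_0}\sqsubset\delta^L$. Translations preserve norms, so these $O(d)$ errors add, proving the assertion for $z_j$. For short $v$, only boundedly many such steps are needed. □

Give the space of parameter increments $w$ the inner product $nw^\top\Gamma w$. For a polynomial $B(w)$, let $\|B\|_*$ be the sum of the Hilbert–Schmidt norms of its homogeneous parts, regarded as symmetric tensors. For a statistic $F$, let $\tilde F(w)$ be the Taylor polynomial of degree $L-1$ of $\mathrm E_{\beta+w}F$.

**LEMMA 3.4.** *The following bounds hold simultaneously over polynomials of any fixed degree.*

(a) *If $F$ is a multilinear polynomial in $(Y_j)_{j\in J}$ whose absolute coefficients sum to $|F|_1$, then $\|\mathrm E_\beta[F\tau_{T_J}]-\tilde F(D)p_J\|\prec|F|_1d\delta^L$.*

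(b) $\|B(D)p\|\prec\|B\|_*$.

PROOF. (a) Let $m_j(y)$ be the Taylor polynomial of degree $L-1$ of $b'(\eta_j+y)$. The identity

$$b'(\eta_j)e^y=\{1-b'(\eta_j)+b'(\eta_j)e^y\}\,b'(\eta_j+y)$$

and Lemma 3.3 give $b'(\eta_j)\tau_{z_j}-p_{\{j\}}m_j(D_{z_j})\sqsubset d\delta^L$. For a monomial $F=\prod_{j\in J_0}Y_j$,

$$\mathrm E_\beta[F\tau_{T_J}]=p_{J\setminus J_0}\prod_{j\in J_0}b'(\eta_j)\tau_{z_j}.$$

Substitute for each factor, and discard from $\prod_{j\in J_0}m_j(D_{z_j})$ the terms of degree at least $L$, which have size $\delta^L$. This proves (a) for each of the polynomially many monomials.

(b) Consider first linear polynomials. Let $\Lambda(I)=\sup_{|v|_\Gamma=1}\|D_vp_I\|$, and split $I$ into nearly equal parts $J,I_1,\dots,I_L$. Given $v$, put $\alpha_j=z_j^\top\Sigma_J^{-1}v$ and $F=\sum_{j\in J}\alpha_j(Y_j-b'(\eta_j))$. By (7), $\mathrm E_\beta F^2=\sum_J\gamma_j\alpha_j^2\le C/n$. Part (a) therefore gives $\|\tilde F(D)p_I\|\prec n^{-1/2}$, where

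$$\tilde F(D)=D_v+\sum_{k=2}^{L-1}\frac1{k!}\sum_{j\in J}\alpha_jb^{(k+1)}(\eta_j)D_{z_j}^k.$$

The inner sum, convolved with $p_{I_1}\cdots p_{I_k}$, equals $\sum_{t_2,\dots,t_k}\tau_{t_2+\dots+t_k}D_{v'}p_{I_1}$, with

$$v'=\sum_{j\in J}\alpha_jb^{(k+1)}(\eta_j)z_j\prod_{i=2}^kD_{z_j}p_{I_i}(t_i).$$

Any vector $v'=\sum_J\gamma_j\theta_jz_j$ satisfies $v'^\top\Sigma_J^{-1}v'\le\sum_J\gamma_j\theta_j^2$. Since $|b^{(k+1)}|\le Cb''$, it follows that

$$|v'|_\Gamma\le C\prod_{i=2}^k\max_{j\in J}|D_{z_j}p_{I_i}(t_i)|.$$

By (11), $\Lambda(I)\prec n^{-1/2}+\delta\Lambda(I_1)$. Starting from the trivial bound $\Lambda\le n^C$, boundedly many iterations give $\Lambda(I)\prec n^{-1/2}$.

Now let $B$ be homogeneous of degree $k$. Split the rows into $I_1,\dots,I_k$, and put $\varrho_i(t)=(D_1p_{I_i}(t),\dots,D_dp_{I_i}(t))$. Then

$$\|B(D)p\|\le\sum_{t_1,\dots,t_k}|B[\varrho_1(t_1),\dots,\varrho_k(t_k)]|.$$

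In orthonormal coordinates for $w$, the linear case says that $\sum_t|g^\top\varrho_i(t)|\prec|g|$ simultaneously in $g$. Averaging over a standard Gaussian $g$ gives, simultaneously over matrices $U$,

$$\sum_t|U\varrho_i(t)|\le C\,\mathrm E_g\sum_t|g^\top U\varrho_i(t)|\prec\|U\|_{\rm HS}.$$

Apply this to the $k$ arguments of $B$ in turn. □

### 3.2. Ratios of neighboring probabilities

Fix an integer $M$. Expand $\exp\{\Psi(s,t-\mu-sv)-\Psi(s,t-\mu)\}$ in powers of $s$, and let $Q_v(t)$ be the sum of the coefficients of $s^0,\dots,s^{M-1}$. This is a polynomial in $t$.

**LEMMA 3.5.** *For short $v$, $\|\tau_vp-Q_v\cdot p\|\prec h^{M/2}$.*

PROOF. We show that, for $L\ge M$,

$$\|\tilde Q_v(w)-\exp_L(v^\top w)\|_*\prec h^{M/2}. \tag{12}$$

The series defining $Q_v$ consists of products of diagrams, each having at least one leaf $v$. Each leaf $v$ contributes a factor $s$, and each interior vertex of degree $k$ contributes $s^{k-2}$.

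Take expectations under the formal density proportional to $e^{w^\top y+\Psi(s,y)}$, where $y=t-\mu$. By translation, the untruncated series has expectation $\exp(sv^\top w)$. By (10), the $k$th cumulant of $y$ is

$$\sum_{r\ge0,\ k+r\ge2}s^{k+r-2}K^{(k+r)}[\,\cdot\,,w^r]/r!.$$

At $s=1$, this is the Taylor series of the actual cumulant of $\xi$ under $\beta+w$. The formula for moments in terms of cumulants merges groups of $y$-leaves into new interior vertices, which may carry arguments $w$.

Consider a resulting component with cycle rank $l$, with $r$ arguments $w$, and with $i\ge1$ leaves $v$. Counting degrees shows that its power of $s$ is $m=2l-2+r+2i$. If $w$ is a unit vector, $\sqrt n\,z_j^\top w$ has bounded moments and can be absorbed into a vertex weight. By Lemma 2.3(b), each of the at most $d^r$ entries of the component's tensor is $\prec n^{-r/2}h^{l+i-1}$. Its Hilbert–Schmidt norm is therefore $\prec h^{m/2}$. These bounds multiply over components.

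Truncation at $M$ does not affect powers of $s$ below $M$, so those terms sum to $\exp_M(sv^\top w)$. For each degree in $w$, only boundedly many other terms occur, and each has norm $\prec h^{M/2}$. Also $\|(v^\top w)^m\|_*\le Ch^{m/2}$ by (6). This proves (12).

As a polynomial in the responses, $Q_v(T)$ has $|Q_v|_1\prec n^C$, with $C$ free of $L$. Take $L$ large. Lemma 3.4(a) replaces $Q_v\cdot p$ by $\tilde Q_v(D)p$. Lemma 3.4(b) and (12) replace this by $(\exp_LD_v)p$, and Lemma 3.3 replaces that by $\tau_vp$. □

### 3.3. Evaluation of the counts

Call a quantity *negligible* if, for every $A$, it is at most $n^{-A}$ in absolute value with probability at least $1-n^{-A}$, once $M$, and then $L$ and $n$, are large enough. Let $\psi=\sum_{m<M}\Psi_m$, and put

$$f(k)=\frac{p(T+ke_1)}{p^{[2]}(T_{>1})},\qquad g(k)=\psi(\xi+ke_1)-\psi^{[2]}(\xi_{>1}),\qquad r_k=e^{g(k-1)-g(k)}.$$

Let $\lambda=(e_1^\top\Sigma^{-1}e_1)^{-1/2}$, which is of order $\sqrt n$ with overwhelming probability. Let $W$ be the set of integers with $|k|\le\lambda\rho\sqrt d$.

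**LEMMA 3.6.** *The following quantities are negligible:*

$$\max_{W}|r_k-Q_{e_1}(T+ke_1)|,\qquad\sum_W|f(k-1)-r_kf(k)|,\qquad\sum_{k\notin W}f(k),\qquad\sum_W|f(k)-e^{g(k)}|.$$

*With overwhelming probability there is $k^*\in W$ such that every function $\varphi$ with $\varphi(k^*)=0$ satisfies*

$$\max_W|\varphi(k)|\le\sum_W|\varphi(k-1)-r_k\varphi(k)|. \tag{13}$$

PROOF. For $k\in W$, a leaf $\xi+ke_1$ costs at most $C\rho$ times as much in Lemma 2.3(a) as a leaf $\xi$. The terms with power $s^m$ in $\Psi(s,\xi+ke_1-se_1)-\Psi(s,\xi+ke_1)$ have at most $m$ such leaves, and so are $\prec(\rho\sqrt h)^m$. Exponentiating and truncating proves the first assertion.

Given the design, $\sum_k|f(k-1)-Q_{e_1}(T+ke_1)f(k)|$ has expectation at most $\|\tau_{e_1}p-Q_{e_1}\cdot p\|$. Lemma 3.5 and Markov's inequality give the second assertion. The third follows because, by Hoeffding's inequality, with overwhelming probability

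$$|T_1-\mu_1|\le\tfrac12\sqrt n\log n. \tag{14}$$

For scalar $y$, let $G(s,y)=\sum_{m<M}s^m\Psi_m(\xi+\lambda ye_1)$. Apart from the constant $S_{1,0}=O(d\log n)$, the coefficient of $s^my^i$ is $\prec n^{1-i/2}h^{(m+2-i)/2}$. It vanishes for $i>m+2$, and the coefficient of $s^0y^2$ is $-1/2$. Since $\rho^2\sqrt h\le\rho^{-3}$, with overwhelming probability

$$|G|\le n^2,\qquad|G_y(s,0)|\le\sqrt{\rho d},\qquad|G_{yy}+1|\le\rho^{-2} \tag{15}$$

for all complex $|s|\le\rho$ and $|y|\le\rho\sqrt d$.

Thus $g$ is concave on $W$. Let $k^*$ maximize it there. To the right of $k^*$ we have $r_k\ge1$, and to the left $r_k\le1$. Each step away from $k^*$ therefore increases $|\varphi|$ by at most the corresponding summand of (13), which proves (13).

It remains to normalize $e^g$. By (15) and Rouché's theorem, $G(s,\cdot)$ has a unique critical point $y(s)$ with $|y(s)|<\rho\sqrt d/2$. This point is analytic in $s$ and real for real $s$. Write

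$$G(s,y(s)+y)=G(s,y(s))-y^2/2+R(s,y).$$

The polynomial $R(s,\cdot)$ has coefficients $O(\rho^{-2})$ and vanishes at $s=0$. Hence

$$\Phi(s)=G(s,y(s))+\log\Big\{\lambda\int e^{-y^2/2}\exp_MR(s,y)\,dy\Big\}$$

is analytic and $O(n^2)$ on $|s|\le\rho$. By (10) and translation invariance, its Taylor coefficients of orders $m<M$ are $\Psi^{[2]}_m(\xi_{>1})$. Cauchy's estimate gives $\Phi(1)-\psi^{[2]}(\xi_{>1})=O(n^2\rho^{-M})$.

Consider the grid $y=k/\lambda-y(1)$. For $|y|\le\log n$, the difference $e^{R(1,y)}-\exp_MR(1,y)$ is negligible. Beyond this range, $e^{-y^2/2+R(1,y)}$ has a negligible sum over $W$ by (15), and $e^{-y^2/2}\exp_MR(1,y)$ has a negligible sum over the grid. By Poisson summation, the sum of the latter function over the whole grid is $\lambda$ times its integral, up to a negligible error. Thus $\sum_We^{g(k)}-1$ is negligible.

Apply (13) to $f-\theta e^g$, with $\theta$ chosen so that this function vanishes at $k^*$. Then $\sum_W|f-\theta e^g|$ is negligible. Comparing total masses shows that $\theta-1$ is negligible. □

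**THEOREM 3.7.** *Under (1) and (3)–(5), for every fixed $\kappa\ge1$,*

$$\log c(T)-\sum_{l=0}^\kappa S_l(T)\prec n(d/n)^{\kappa+1}.$$

PROOF. Since $T_1$ has $O(n)$ possible values, $\mathrm P(f(0)<n^{-A})=O(n^{1-A})$. By Lemma 3.6, $\log f(0)-g(0)$ is therefore negligible. Add this conclusion over models $1,\dots,d$. Both sums telescope, and $\log p(T)-\psi(\xi)$ is negligible. For large $M$, Lemmas 2.3(a) and 2.4 give $\psi(\xi)-\sum_{l\le\kappa}\bar S_l(T)\prec nh^{\kappa+1}$. Now use (2). □

Terms beyond $S_1$ are needed. With derivatives of $b$ evaluated at the fitted values,

$$S_2=\tfrac18\sum_jb_j^{(4)}H_{jj}^2-\tfrac18\sum_{j,k}b_j^{(3)}b_k^{(3)}H_{jj}H_{jk}H_{kk}-\tfrac1{12}\sum_{j,k}b_j^{(3)}b_k^{(3)}H_{jk}^3.$$

Both double sums are nonnegative. When $\beta=0$, Lemma 2.4 gives $b_j^{(4)}=-1/8+o(1)$ and $\sum_jH_{jj}=(4+o(1))d$. Hence $S_2\le-(1/4-o(1))d^2/n$. By the theorem with $\kappa=2$, the usual approximation $\exp(S_0+S_1)$ then exceeds $c(T)$ by a factor of at least $\exp\{(1/4-o(1))d^2/n\}$.

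## 4. The proposed chain

Fix $\kappa\ge1$. An *approximate step* in coordinate $u\le a$ moves $t$ to a point $t'=t+ke_u$, where $k$ is an integer with $|k|\le\sqrt n\log n$. The point is chosen with probability proportional to

$$\exp\Big\{\beta_ut'_u+\sum_{l=0}^\kappa S_l(t')\Big\}. \tag{16}$$

If (16) is undefined at some candidate, no move is made. A sweep $\tilde P$ of the *approximating chain* takes these steps for $u=1,\dots,a$. The *direct sampler* starts at $T$ and takes one step for each of $u=a,a-1,\dots,1$, calculating the series at step $u$ in model $u$.

Both procedures use only the hypothesized coefficients $\beta_1,\dots,\beta_a$. A step requires $O(\sqrt n\log n)$ logistic fits and polynomially many arithmetic operations. The exact chain is analyzed first.

### 4.1. Irreducibility apart from a set of small probability

The aim is to show that a bounded function which changes little under every Gibbs step is nearly a function of $T_{>a}$.

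**LEMMA 4.1.** *Let $\sigma$ be a linear combination of the $\tau_v$ with $v$ short, whose coefficients may depend on the design and on $z_0$ and are $\prec n^C$. Suppose $\|\sigma p\|\prec1$. For every $A$, simultaneously over functions with $|G|\le2$,*

$$\sum_t|G(t)|\,|\sigma p(t)|\prec\mathrm E_\beta|G(T)|+n^{-A}.$$

PROOF. By Lemma 3.5, $\|\sigma p-V\cdot p\|\prec n^{-A}$ for a polynomial $V$ of bounded degree. In particular $\mathrm E_\beta|V|\prec1$. For a polynomial of degree $k$ in independent binary variables with all atoms at least $\theta$, hypercontractivity gives $\|V\|_{L^q}\le(q/\theta)^{Ck}\|V\|_{L^1}$ [O'Donnell (2014), Chapter 10]. Here $1/\theta\le\max_j\gamma_j^{-1}\prec1$. Hölder's inequality now yields

$$\mathrm E_\beta|GV|\prec(\mathrm E_\beta|G|)^{1-1/q}\le n^{A/q}(\mathrm E_\beta|G|+n^{-A}),$$

and $q$ is arbitrary. □

**THEOREM 4.2.** *Assume (1) and (3)–(5), let $1\le a<d$, and fix $A$. With probability at least $1-n^{-A}$, the design is such that every $F:\mathbb Z^d\to[-1,1]$ satisfies*

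$$\mathrm E_\beta|F-\mathrm E_\beta(F\mid T_{>a})|\le an\,\mathcal E(F)+n^{-A},\qquad\text{where }\mathcal E(F)=\sum_{i\le a}\mathrm E_\beta|F-P_iF|. \tag{17}$$

PROOF. Condition successively, as in Lu and Yau (1993). Put $F_u=\mathrm E_\beta(F\mid T_{\ge u})$. It suffices to bound $\mathrm E_\beta|F_u-F_{u+1}|$, for each $u\le a$, by $n\mathcal E(F)$ plus a negligible quantity free of $F$.

Let $Q$ be the polynomial $Q_{e_u}$ of model $u$. Define $B(w)=\exp_L(w_u)-\tilde Q(w)$, with $w$ ranging over all of $\mathbb R^d$. By Lemmas 3.3 and 3.4(a), $\tau_{e_u}p-Q\cdot p$ differs negligibly in norm from $B(D)p$.

The termwise bounds in the proof of Lemma 3.5 give $\|B\|_*\prec1$, because vertex weights may depend on complete rows. Let $\Pi$ be the projection onto $\{w:w_1=\dots=w_{u-1}=0\}$ that is orthogonal for $nw^\top\Gamma w$. Relation (12) in model $u$ says that $\|B\circ\Pi\|_*\prec h^{M/2}$. Moreover,

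$$B=B\circ\Pi+\sum_{i<u}w_iB_i,\qquad B_i(w)=\int_0^1(e_i-\Pi e_i)^\top\nabla B\big(\Pi w+s(w-\Pi w)\big)\,ds.$$

In this inner product, $e_i-\Pi e_i$ has length $O(\sqrt n)$, and the map inside $\nabla B$ is a contraction. Also $\|w_i\|_*=O(n^{-1/2})$. Thus $\|w_iB_i\|_*\prec1$. By Lemma 3.4(b), $(B\circ\Pi)(D)p$ has negligible norm and $\|D_iB_i(D)p\|\prec1$.

Let $\chi$ be any function of $t_{\ge u}$ with $|\chi|\le1$. The measure $D_iB_i(D)p$ has total mass zero on each line parallel to $e_i$. For $i<u$, the integral of $\chi F$ against it therefore equals that of $\chi(F-P_iF)$. By Lemma 4.1, up to negligible terms,

$$\sum_t\chi(t)F(t)\{p(t-e_u)-Q(t)p(t)\}\prec\mathcal E(F).$$

Replacing $F(t)p(t-e_u)$ by $F(t-e_u)p(t-e_u)$ costs at most the integral of $|F-P_uF|$ against $\tau_{e_u}p+p$. Lemma 4.1 bounds this in the same way. Maximizing over $\chi$ gives, up to negligible terms,

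$$\big\|\tau_{e_u}(F_u\cdot p^{[u]})-Q\cdot F_u\cdot p^{[u]}\big\|\prec\mathcal E(F). \tag{18}$$

Use Lemma 3.6 in model $u$, and write $F_u(k)$ for the value of $F_u$ at $T_{\ge u}+ke_u$. Apply (13) to $\varphi(k)=\{F_u(k)-F_u(k^*)\}f(k)$. The first three assertions of that lemma give

$$\sum_k|F_u(k)-F_{u+1}|f(k)\le2\sum_k|\varphi(k)|\le2|W|\sum_k\big|(F_uf)(k-1)-Q(T+ke_u)(F_uf)(k)\big|$$

up to a negligible term. Neither this term nor the exceptional event depends on $F$. Given the design, the last sum has expectation at most the norm in (18). Since $|W|=O(n^{1-2\varepsilon/5})$, the required bound follows. □

**COROLLARY 4.3.** *Under the same conditions, let $\mathcal C$ be the communicating class of $T$ for the exact chain. For every fixed $A$, $\mathrm E\,\pi(\mathcal C)\ge1-n^{-A}$.*

PROOF. Let $F$ assign independent random signs to the classes, so that $\mathcal E(F)=0$. Let $T'$ be a fresh draw from $\pi$. Averaged over the signs, $|F(T)-F(T')|$ is the indicator that $T'\notin\mathcal C$. Its expectation is at most twice the averaged left side of (17). Apply Theorem 4.2 with a larger $A$. □

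### 4.2. Convergence of the chain

The starting point may have exponentially small probability, so (17) cannot be used as an ordinary conductance bound. A second entropy argument avoids this difficulty.

**THEOREM 4.4.** *Assume (1) and (3)–(5), let $1\le a<d$, and fix $A$. For large $n$ and all $N\ge1$,*

$$\mathrm E\|P^N(T,\cdot)-\pi\|_{\rm TV}\le n^4N^{-1/2}+n^{-A}.$$

PROOF. Fix a design satisfying (17). Let $\mathcal H_k$ be the expected entropy of $P^k(T,\cdot)$. Since $0\le\mathcal H_k\le Cd\log n$, some $k<N$ has $\mathcal H_{k+1}-\mathcal H_k\le C(d/N)\log n$.

Put $G_{a+1}(t)=P^k(t,\cdot)$ and $G_i=P_iG_{i+1}$, so that $G_1(t)=P^{k+1}(t,\cdot)$. The distribution $G_i(T)$ is a conditional expectation of $G_{i+1}(T)$. The expected relative entropy of the latter with respect to the former is therefore the difference of their expected entropies. By the Pinsker and Cauchy–Schwarz inequalities,

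$$\sum_{i\le a}\mathrm E_\beta\|G_{i+1}(T)-G_i(T)\|_{\rm TV}\le\theta:=(Cad\log n/N)^{1/2}.$$

Write $\operatorname{dist}(t,t')=\|P^k(t,\cdot)-P^k(t',\cdot)\|_{\rm TV}$, and let $T^i$ result from applying $P_i$ to $T$. Since $G_i(T)=G_i(T^i)$, we have $\mathrm E_\beta\operatorname{dist}(T,T^i)\le2\theta$.

Any family of distributions on a finite set can be coupled so that each pair disagrees with probability at most twice its total variation distance [Kleinberg and Tardos (2002)]. Couple variables $X_t\sim P^k(t,\cdot)$ in this way. Assign independent random signs to the states, and let $F(t)$ be the sign of $X_t$. Averaged over this construction, $|F(t)-F(t')|$ lies between $\operatorname{dist}(t,t')$ and $2\operatorname{dist}(t,t')$.

Let $T'$ be a fresh draw from $\pi$. Since $\mathrm E_\beta|F-P_iF|\le\mathrm E_\beta|F(T)-F(T^i)|$, averaging (17) gives

$$\mathrm E_\beta\|P^k(T,\cdot)-\pi\|_{\rm TV}\le\mathrm E_\beta\operatorname{dist}(T,T')\le8a^2n\theta+2n^{-A}.$$

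The distance to $\pi$ does not increase with further sweeps, and $8a^2n\theta\le n^4N^{-1/2}$. Increase $A$ to absorb the constant and the exceptional designs. □

### 4.3. Accuracy of the simulated distribution

The next lemma bounds the relative error of one step. It applies in every model $u\le a$ and, by symmetry, to every coordinate other than the intercept.

**LEMMA 4.5.** *Fix $\zeta,A>0$, and let $\theta=n^{1/2+\zeta}h^{\kappa+1}$. Let $\nu$ be the distribution of $T_1$ given $T_{>1}$. With probability at least $1-n^{-A}$, the following holds for every integer $t_1$ with $|t_1-\mu_1|\le\frac12\sqrt n\log n$. The distribution $\tilde\nu$ of the first coordinate after an approximate step from $(t_1,T_{>1})$ satisfies*

$$e^{-\theta}\{\nu(B)-n^{-A}\}\le\tilde\nu(B)\le e^\theta\{\nu(B)+n^{-A}\}\qquad\text{for all }B\subset\mathbb Z.$$

PROOF. By (14), the candidates have the form $T+ke_1$ with $|k|\le2\sqrt n\log n$, and they carry all but a negligible part of $\nu$. By Lemma 2.4, the logarithm of (16) differs from $g(k)$ by a constant, a negligible term, and boundedly many terms $S_{l,r}(\xi+ke_1)$ with $l>\kappa$. The parts of these that depend on $k$ have $i\ge1$ leaves $ke_1$. By Lemma 2.3(a), they are

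$$\prec|k|^in^{1-i}h^{\kappa+1}\prec\sqrt n\,h^{\kappa+1}.$$

Normalize, and apply the last negligibility assertion of Lemma 3.6. □

**THEOREM 4.6.** *Assume (1) and (3)–(5), with the hypothesized $\beta_1,\dots,\beta_a$ correct and $1\le a<d$. Fix $\kappa\ge1$ and $\zeta>0$. For large $n$ and all $N\ge1$,*

$$\mathrm E\|\tilde P^N(T,\cdot)-\pi\|_{\rm TV}\le n^4N^{-1/2}+Na\,n^{1/2+\zeta}(d/n)^{\kappa+1}.$$

*The distribution $\tilde\pi$ of the direct sampler, given the data, satisfies*

$$\mathrm E\|\tilde\pi-\pi\|_{\rm TV}\le a\,n^{1/2+\zeta}(d/n)^{\kappa+1}.$$

*Hence, for every fixed $A$, either procedure attains expected error $O(n^{-A})$ with polynomially many logistic fits and arithmetic operations.*

PROOF. Start both chains at $T$, and couple their steps maximally for as long as they agree. Given the design, the exact chain has distribution $p$ at every step. By (14) and Lemma 4.5, used with a smaller $\zeta$ and a large $A$, each step causes the first disagreement with probability at most $\frac12n^{1/2+\zeta}h^{\kappa+1}$. Sum over the $Na$ steps, and apply Theorem 4.4.

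For the direct sampler, generate a fresh draw $T'$ from $\pi$ in the order $T'_a,\dots,T'_1$. Given the design, $T'$ has distribution $p$, and step $u$ draws from the exact conditional distribution in model $u$. The direct sampler starts this step at the observed $T_u$, which obeys (14). Lemma 4.5 in model $u$ therefore permits the same coupling, now for $a$ steps.

Finally, take $N=\lceil n^{8+2A}\rceil$ and choose $\kappa$ large, using $d/n\le n^{-\varepsilon}$. □

## References

BARVINOK, A. and HARTIGAN, J. A. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. in Appl. Math.* **45** 252–289.

BENJAMINI, I., DUMINIL-COPIN, H., KOZMA, G. and YADIN, A. (2015). Disorder, entropy and harmonic functions. *Ann. Probab.* **43** 2332–2373.

DANIELS, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* **25** 631–650.

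DIACONIS, P. and STURMFELS, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26** 363–397.

FORSTER, J. J., MCDONALD, J. W. and SMITH, P. W. F. (1996). Monte Carlo exact conditional tests for log-linear and logistic models. *J. Roy. Statist. Soc. Ser. B* **58** 445–453.

FRANKS, C. and SAKS, M. (2020). On the discrepancy of random matrices with many columns. *Random Structures Algorithms* **57** 64–96.

HIRJI, K. F., MEHTA, C. R. and PATEL, N. R. (1987). Computing distributions for exact logistic regression. *J. Amer. Statist. Assoc.* **82** 1110–1117.

HOBERG, R. and ROTHVOSS, T. (2019). A Fourier-analytic approach for the discrepancy of random set systems. In *Proc. 30th ACM–SIAM Symposium on Discrete Algorithms* 2547–2556.

KATSEVICH, A. (2025). Saddlepoint approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

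KATSEVICH, A. and KATSEVICH, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

KLEINBERG, J. and TARDOS, É. (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* **49** 616–639.

KOLASSA, J. E. (1999). Convergence and accuracy of Gibbs sampling for conditional distributions in generalized linear models. *Ann. Statist.* **27** 129–142.

KOLASSA, J. E. and TANNER, M. A. (1994). Approximate conditional inference in exponential families via the Gibbs sampler. *J. Amer. Statist. Assoc.* **89** 697–702.

LIEBENAU, A. and WORMALD, N. (2024). Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. *J. Eur. Math. Soc.* **26** 1–40.

LU, S. L. and YAU, H.-T. (1993). Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.* **156** 399–433.

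MCCULLAGH, P. (1987). *Tensor Methods in Statistics.* Chapman and Hall, London.

O'DONNELL, R. (2014). *Analysis of Boolean Functions.* Cambridge Univ. Press.

RÖLLIN, A. and ROSS, N. (2015). Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli* **21** 851–880.

SHUN, Z. and MCCULLAGH, P. (1995). Laplace approximation of high dimensional integrals. *J. Roy. Statist. Soc. Ser. B* **57** 749–760.

SKOVGAARD, I. M. (1987). Saddlepoint expansions for conditional distributions. *J. Appl. Probab.* **24** 875–887.

TANG, Y. and REID, N. (2021). Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.

VERSHYNIN, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing* (Y. Eldar and G. Kutyniok, eds.) 210–268. Cambridge Univ. Press.

WATERMAN, R. P. and LINDSAY, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* **83** 1–13.
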